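# The Limits of Adversarial Low-Rank Fine-Tuning of Linear Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Adaptation (LoRA) is an inexpensive way to harden a pre-trained model against adversarial attacks. The recent AdvCLIP-LoRA method trains its adapters against one $\ell_\infty$ perturbation shared by all examples, although robustness is judged by attacking each example separately. We determine how far this approach can go for linear encoders, measuring vulnerability by the mean absolute change in margin. First, minimizing the shared objective over rank-$r$ adapters approximates the per-example optimum within a factor $1+\pi\sqrt{2r}$. The order $\sqrt r$ is tight. Second, consider a model whose per-example vulnerability is at least $\chi$ times its shared vulnerability, where $t=\chi/\sqrt r\ge4$. The largest factor by which a rank-$r$ adapter can improve such a model lies between
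$$\max\Big\{2,\ \frac{\sqrt r}{30\log t}\Big\}\qquad\text{and}\qquad 2+O\Big(\frac{\sqrt r\,(\log\log t)^2}{\log t}\Big).$$
As $\chi\to\infty$, there is therefore a threshold at rank $(\log\chi)^{2+o(1)}$. Below it, the best possible improvement tends to $2$, as it does for rank one. Above it, the improvement can be unbounded, even for orthogonal layers. The upper bounds hold in every dimension, while the matching examples have dimension at least exponential in $r$.

## 1 Introduction

Vision-language models such as CLIP (Radford et al., 2021) classify an image by comparing its embedding with the embeddings of class descriptions. A few labeled images often suffice to specialize such a model. LoRA (Hu et al., 2022) makes this cheap by restricting each weight update to a product of two thin matrices.

These models can be fooled by small changes to their input, and the standard defense is to train on worst-case perturbations (Madry et al., 2018). Ghiasvand et al. (2025) combine this defense with LoRA. Their method, AdvCLIP-LoRA, achieves good $\ell_\infty$ robustness in few-shot experiments with adapters of rank two, and it improves further at moderately larger ranks. In other experiments, LoRA falls well behind full adversarial training (Wang et al., 2026).

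The theory accompanying AdvCLIP-LoRA concerns convergence to a stationary point, which leaves two questions open. **(i)** The method maximizes the average loss over one common perturbation, whereas an attacker chooses a new perturbation for each image. How much can this substitution cost? **(ii)** Once a model resists shared perturbations, how much of its remaining vulnerability can *any* rank-$r$ adapter remove?

We answer both questions for linear encoders. Bounds on the required adapter rank are usually stated through singular values. Under $\ell_\infty$ attacks, the relevant quantity is instead the entrywise $\ell_1$ distance to the low-rank matrices, a form of matrix rigidity.

Our contributions, all for the mean absolute change in margin, are as follows.

- We show that the worst-case approximation ratio of the shared objective is $\Theta(\sqrt r)$. Minimizing it exactly can leave a model $\Omega(\sqrt r)$ times more vulnerable than before fine-tuning (Theorem 4.1).
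- We determine the largest improvement available at rank $r$, up to a factor $O((\log\log t)^2)$, whenever $t\ge4$ (Theorem 4.2). This locates a threshold at rank $(\log\chi)^{2+o(1)}$, below which the limiting improvement is exactly $2$.
- We prove a new inequality for arbitrary rank-$r$ matrices (Proposition 4.1), which is our main technical result. The best earlier general bound we know on the improvement is $O(\sqrt r)$, from classical Banach space theory, and it does not decrease with $\chi$. Our examples use a construction of Méla (1982), and the inequality shows that this construction is nearly extremal among all rank-$r$ matrices.

## 2 Preliminaries and Related Work

Throughout, $\log$ has base two, and $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Few-Shot Classification with a Linear Encoder

Let the image encoder be $x\mapsto Wx$ with $W\in\mathbb R^{d\times n}$, and keep the text embeddings frozen. We are given $N$ examples $x_i$, each with a correct class and a competing class. An image may be listed several times with different competitors.

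Let the $i$-th row of $T\in\mathbb R^{N\times d}$ be the difference of the two corresponding text embeddings, and put $J=TW$. The margin of example $i$ is $\langle J_i,x_i\rangle$, where $J_i$ is the $i$-th row of $J$. Normalizing the image embedding does not affect its sign. A perturbation $\delta$ changes the margin by $\langle J_i,\delta\rangle$. The margin therefore stays positive throughout the $\ell_\infty$-ball of radius $\epsilon$ exactly when it exceeds $\epsilon\|J_i\|_1$.

### 2.2 Low-Rank Updates

LoRA replaces $W$ by $W+BA$, where $B$ has $r$ columns. This replaces $J$ by $J+L$, where $L=TBA$ has rank at most $r$. For a deep linear encoder with several adapters, the same holds with $r$ equal to the sum of their ranks.

Our upper bounds use only the rank of $L$, so they remain valid under further constraints on clean accuracy or adapter norms. In our examples $T$ is a multiple of the identity, which corresponds to text embeddings $\pm e_i$. Every $L$ of rank at most $r$ is then available.

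### 2.3 Per-Example and Shared Robustness

We take $|\langle J_i,\delta\rangle|$ as the loss and set $\epsilon=1$ by homogeneity. Define
$$\operatorname{Per}(J)=\frac1N\sum_{i=1}^N\max_{\|\delta\|_\infty\le1}|\langle J_i,\delta\rangle|,\qquad \operatorname{Sh}(J)=\max_{\|\delta\|_\infty\le1}\frac1N\sum_{i=1}^N|\langle J_i,\delta\rangle|.$$
The first has the form of standard adversarial training, Eq. (4) of Ghiasvand et al. (2025). The second has the form of their training objective, Eq. (5).

Both are norms. Writing $\|J\|_1=\sum_{ij}|J_{ij}|$, we have
$$\operatorname{Sh}(J)\le\operatorname{Per}(J)=\frac{\|J\|_1}{N},\qquad \operatorname{Sh}(J)\le\|J\|_{\rm op}\quad\text{for square }J.\tag{1}$$

## 3 Proposed Constructions

### 3.1 Layers Indexed by the Hypercube

Index rows and columns by $\{-1,1\}^m$. For $|\rho|\le1$, define
$$R_\rho(x,y)=2^{-m}\prod_{l=1}^m(1+\rho x_ly_l),\qquad P(x,y)=2^{-m}\langle x,y\rangle .$$
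The matrix $R_\rho$ is symmetric and stochastic, so $\operatorname{Per}(R_\rho)=1$. Its eigenvalue on the Walsh function $\prod_{l\in I}x_l$ is $\rho^{|I|}$.

The matrix $P$ is the orthogonal projection onto the Walsh functions with $|I|=1$, so it has rank $m$. Khintchine's inequality with the sharp constant (Szarek, 1976) gives
$$\operatorname{Per}(P)=\mathbb E\,|z_1+\dots+z_m|\ge\sqrt{m/2},\tag{2}$$
where the $z_l$ are independent uniform signs.

### 3.2 Three Pre-Trained Layers

**Layer 1: shared training is harmful.** Take $m=r$ and $J=\frac12(R_{1/4}-R_{-1/4})$. The update $-P/4$ removes the leading eigenspace of $J$, so the shared objective favors it. By (2), it also creates per-example vulnerability of order $\sqrt r$.

**Layer 2: rank one gains a factor of two.** Take $J=R_\rho-R_0$ with $\rho>0$ small and $m$ large. The update is the rank-one matrix $R_0$.

**Layer 3: a large gain that the shared objective misses.** Take $m=r$ and an integer $D\ge1$. Bernstein's inequality states that $|p'(0)|\le2D\max_{|\rho|\le1/2}|p(\rho)|$ for polynomials of degree at most $D$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $[-\frac12,\frac12]$ of total variation at most $2D$ such that $\int p\,d\mu=p'(0)$ for all such polynomials. Following Méla (1982), set
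$$J=\int R_\rho\,d\mu(\rho)-P.$$
The eigenvalues of $J$ vanish for $|I|\le D$, and have absolute value at most $2D\,2^{-|I|}$ otherwise. Hence
$$\|J\|_{\rm op}\le D2^{-D},\qquad \operatorname{Per}(J+P)\le2D,\qquad \operatorname{Per}(J)\ge\sqrt{r/2}-2D.\tag{3}$$

This gain need not cost any clean accuracy. Take $x_i=J_i$. If $J\neq0$, all margins are positive, and $Px_i=0$, so the update $P$ leaves them unchanged. The rows of $J$ all have the same $\ell_1$ norm, as do the rows of $J+P$. Every robust radius is therefore multiplied by $\operatorname{Per}(J)/\operatorname{Per}(J+P)$.

## 4 Rank Analysis

We now show that these layers are close to extremal. The proofs are in Appendix B. We begin with the cost of sharing the perturbation.

**Theorem 4.1.** *Let $r\ge1$.*

*(a) Let $\mathcal A$ be any set of updates of rank at most $r$, and let $\hat L$ minimize $\operatorname{Sh}(J+L)$ over $\mathcal A$. Then*
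$$\operatorname{Per}(J+\hat L)\le\big(1+\pi\sqrt{2r}\big)\inf_{L\in\mathcal A}\operatorname{Per}(J+L).$$

*(b) There is a $2^r\times2^r$ matrix $J$ with $\operatorname{Per}(J)\le1$ such that every minimizer $\hat L$ of $\operatorname{Sh}(J+L)$ over $\operatorname{rank}L\le r$ satisfies $\operatorname{Per}(J+\hat L)\ge\sqrt r/10-1$.*

For a single adapter of rank two, the ratio in (a) is below $7.3$ in every dimension. Part (b) shows that this guarantee must weaken as the rank grows.

Our second question concerns models that already resist shared perturbations.

**Assumption 4.1.** *The matrix $J$ is nonzero and $\operatorname{Per}(J)\ge\chi\operatorname{Sh}(J)$.*

Define the largest possible improvement as
$$\Gamma(r,\chi)=\sup\frac{\operatorname{Per}(J)}{\operatorname{Per}(J+L)}.$$
The supremum is over matrices $J$ of all sizes satisfying Assumption 4.1 and all $L$ of rank at most $r$. Let $\Gamma_\perp(r,\chi)$ be the corresponding supremum over square orthogonal $J$ with $\operatorname{Per}(J)\ge\chi$. By (1), $\Gamma_\perp\le\Gamma$.

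If $\chi\le\sqrt{r/2}$, the choice $J=P$, $L=-P$ gives $\Gamma=\infty$. The following theorem covers all $\chi\ge4\sqrt r$.

**Theorem 4.2.** *Let $r\ge1$ and $t=\chi/\sqrt r\ge4$. Then*
$$\max\Big\{2,\ \frac{\sqrt r}{30\log t}\Big\}\ \le\ \Gamma_\perp(r,\chi)\ \le\ \Gamma(r,\chi)\ \le\ 2+C\,\frac{\sqrt r\,(\log\log t)^2}{\log t}.$$

**Remark 4.1 (Rank threshold).** Let $\chi\to\infty$ with $\chi\ge4\sqrt r$. If $r=o\big(\log^2\chi/(\log\log\chi)^4\big)$, then $\Gamma\to2$. If $r/\log^2\chi\to\infty$, then $\Gamma\to\infty$.

**Remark 4.2 (Trained models).** Two updates of rank at most $r$ differ by rank at most $2r$. Suppose a fine-tuned model $J+\hat L$ satisfies Assumption 4.1. Then its per-example vulnerability is within a factor $\Gamma(2r,\chi)$ of the best achievable at rank $r$, however it was trained.

**Remark 4.3 (Singular values).** For an $N\times N$ orthogonal layer, the Eckart–Young theorem gives $\|J+L\|_F^2/N\ge1-r/N$. An adapter with $r\ll N$ thus cannot noticeably reduce the mean squared sensitivity to $\ell_2$ attacks. Our orthogonal examples allow arbitrarily large $N$, and their $\ell_\infty$ vulnerability still falls by the factor in Theorem 4.2.

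The upper bound rests on a statement about low-rank matrices alone. Let $\gamma_2(G)$ be the infimum of $\max_i\|a_i\|_2\cdot\max_j\|b_j\|_2$ over factorizations $G_{ij}=\langle a_i,b_j\rangle$.

**Proposition 4.1.** *There is an absolute constant $C_1$ with the following property. For every matrix $L$ of rank at most $r$ and every integer $k\ge2$, there is a matrix $G$ with entries in $[-1,1]$ such that*
$$\gamma_2(G)\le2^{C_1k\log^2k}\qquad\text{and}\qquad\langle G,L\rangle\ge\frac{\|L\|_1}{1+C_1\sqrt r/k}.$$

The matrix $G$ tests for the presence of the update. It correlates with $L$, but by Grothendieck's inequality it barely correlates with any $J$ for which $\operatorname{Sh}(J)$ is small. So $J$ cannot cancel the part of $L$ that $G$ detects.

## 5 Conclusion

For linear encoders, adapter rank controls both the cost of training against a shared perturbation and the benefit of any further adaptation. The worst-case cost is $\Theta(\sqrt r)$. For $t\ge4$, the best-case benefit has order $1+\sqrt r/\log t$, up to a factor $(\log\log t)^2$ that we have not been able to remove.

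These results concern the mean absolute change in margin, and the constant $C$ is not optimized. In a nonlinear encoder, a low-rank weight update can change the matrix of input gradients by a high-rank matrix. Our bounds therefore do not apply directly to transformers.

## References

- J. Alman and R. Williams. Probabilistic rank and matrix rigidity. *STOC*, 2017.
- M. Barsbey, A. H. Ribeiro, U. Şimşekli, and T. Birdal. On the interaction of compressibility and adversarial robustness. arXiv:2507.17725, 2025.
- G. Brassard, P. Høyer, M. Mosca, and A. Tapp. Quantum amplitude amplification and estimation. *Contemporary Mathematics*, 2002.
- G. Conangla Planes. How much rank does LoRA need? Rank-error bounds for transformer attention. arXiv:2608.26052, 2026.
- R. DeVore and G. Lorentz. *Constructive Approximation*. Springer, 1993.
- I. Gavrea. The approximation of the continuous functions by means of some linear positive operators. *Results in Mathematics*, 1996.
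- S. Ghiasvand, H. Ehsani Oskouie, M. Alizadeh, and R. Pedarsani. Few-shot adversarial low-rank fine-tuning of vision-language models. arXiv:2505.15130, 2025.
- S. Heinrich. Quantum summation with an application to integration. *Journal of Complexity*, 2002.
- E. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.
- U. Jang, J. D. Lee, and E. K. Ryu. LoRA training in the NTK regime has no spurious local minima. *ICML*, 2024.
- D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 1978.
- N. Linial and A. Shraibman. Lower bounds in communication complexity based on factorization norms. *Random Structures & Algorithms*, 2009.
- A. Madry, A. Makelov, L. Schmidt, D. Tsipras, and A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.
- Yu. Malykhin. Matrix and tensor rigidity and $L_p$-approximation. *Journal of Complexity*, 2022.
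- J.-F. Méla. Mesures $\varepsilon$-idempotentes de norme bornée. *Studia Mathematica*, 1982.
- A. Montanaro. Quantum speedup of Monte Carlo methods. *Proceedings of the Royal Society A*, 2015.
- C. K. Mummadi, T. Brox, and J. H. Metzen. Defending against universal perturbations with shared adversarial training. arXiv:1812.03705, 2018.
- G. Pisier. Grothendieck's theorem, past and present. *Bulletin of the AMS*, 2012.
- G. Pisier. On uniformly bounded orthonormal Sidon systems. *Mathematical Research Letters*, 2017.
- A. Radford et al. Learning transferable visual models from natural language supervision. *ICML*, 2021.
- A. Shafahi et al. Universal adversarial training. arXiv:1811.11304, 2018.
- Z. Song, D. Woodruff, and P. Zhong. Low rank approximation with entrywise $\ell_1$-norm error. *STOC*, 2017.
- S. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 1976.
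- L. Valiant. Graph-theoretic arguments in low-level complexity. *MFCS*, 1977.
- Z. Wang, Z. Ding, and H. Wang. Sparse fine-tuning for parameter-efficient adversarial training. arXiv:2610.39455, 2026.
- Y. Zeng and K. Lee. The expressive power of low-rank adaptation. *ICLR*, 2024.

## A Related Work

### A.1 Adapter Rank and Robust Fine-Tuning

Zeng and Lee (2024) and Conangla Planes (2026) bound the approximation error of LoRA through singular values. Jang et al. (2024) give a sufficient rank in terms of the number of training examples. Barsbey et al. (2025) relate the compressibility of a layer to its robustness. Shafahi et al. (2018) and Mummadi et al. (2018) study training against shared perturbations empirically.

### A.2 Rigidity and Widths

Matrix rigidity (Valiant, 1977) measures the Hamming distance to the low-rank matrices. Our quantity $\min_L\operatorname{Per}(J+L)$ is its $\ell_1$ analogue, an average Kolmogorov width of the rows of $J$. Song et al. (2017) give algorithms for approximating it.

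Alman and Williams (2017) showed that Walsh–Hadamard matrices are not rigid. Malykhin (2022) showed that the first $n$ Walsh functions are well approximated in $L_p$, $p<2$, by spaces of dimension $n^{1-c(p)}$. Those results concern particular matrices. Theorem 4.2 concerns the extremal behavior over all matrices with a given ratio $\chi$.

### A.3 Origins of the Techniques

Lemma B.1 is due to Lewis (1978), and Lemma B.2 is a standard consequence. The decomposition in Layer 3 is Méla's; see also Pisier (2017). The use of bounded matrices with small $\gamma_2$ norm as tests is familiar from communication complexity (Linial and Shraibman, 2009).

Lemma B.3 is a polynomial counterpart of quantum amplitude estimation (Brassard et al., 2002). Positive polynomial operators with such moments are known in approximation theory (Gavrea, 1996), and we include a short proof. Applying this estimator to dyadic ranges follows the quantum mean estimators of Heinrich (2002) and Montanaro (2015).

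The new step combines this estimator with the Lewis kernel. We estimate only the heavy-tailed part of each row and keep the rest exactly. This is what makes the $\gamma_2$ bound in Proposition 4.1 independent of $r$.

## B Rank Analysis

We first collect the standard facts and the lemmas that the proofs use.

**Fact B.1** (see Pisier, 2012). *The function $\gamma_2$ is a norm. It equals $1$ on the all-ones matrix and is submultiplicative under entrywise products. For matrices with $N$ rows, Grothendieck's inequality gives $|\langle G,J\rangle|\le2\gamma_2(G)\,N\operatorname{Sh}(J)$.*

**Fact B.2.** *Let $Q$ be a polynomial of degree at most $D$ in each of $m$ variables, with $|Q|\le1$ on $[0,1]^m$. Then the absolute values of its coefficients sum to at most $14^{mD}$.*

To see this, recall Bernstein's growth bound (DeVore and Lorentz, 1993). A polynomial of degree $D$ bounded by $1$ on $[-1,1]$ is bounded at $w\in\mathbb C$ by $\max_\pm|w\pm\sqrt{w^2-1}|^D$. Applying it to each variable with $w=2z-1$ gives $|Q|\le7^{mD}$ on the unit torus. This bounds each of the at most $2^{mD}$ coefficients.

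**Lemma B.1.** *Let $L$ have rank $r\ge1$ and no zero rows or columns, and put $w_i=\sum_j|L_{ij}|$. There are a probability distribution $\nu$ on the columns, unit vectors $v_j\in\mathbb R^r$, and vectors $u_i\in\mathbb R^r$ such that*
$$L_{ij}=w_i\nu_jf_i(j),\qquad f_i(j)=\langle u_i,v_j\rangle,\qquad \mathbb E_{j\sim\nu}|f_i(j)|=1,\qquad\mathbb E_{j\sim\nu}v_jv_j^\top=I/r.$$

*Proof.* Write $L_{ij}=\langle a_i,z_j\rangle$ in $\mathbb R^r$. Since the $z_j$ span $\mathbb R^r$, the function $\sum_j\|Qz_j\|_2$ attains a minimum on $\{\det Q=1\}$. Change basis so that the minimizer is the identity. The first-order condition says that $\sum_jz_jz_j^\top/\|z_j\|_2$ is a multiple of $I$. Take $v_j=z_j/\|z_j\|_2$, take $\nu_j$ proportional to $\|z_j\|_2$, and rescale $a_i$ to obtain $u_i$. $\square$

From now on, $\mathbb E_a$ and $\mathbb E_j$ denote averages over columns drawn from $\nu$.

**Lemma B.2.** *If $\operatorname{rank}L\le r$, then $\operatorname{Per}(L)\le\frac\pi2\sqrt r\,\operatorname{Sh}(L)$.*

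*Proof.* We may assume that $L$ is as in Lemma B.1. Cauchy–Schwarz gives $1\le\mathbb E_jf_i(j)^2=\|u_i\|_2^2/r$. For a standard Gaussian vector $\xi$ and unit vectors $u,v$, we have $\mathbb E[\operatorname{sign}\langle\xi,u\rangle\operatorname{sign}\langle\xi,v\rangle]=\frac2\pi\arcsin\langle u,v\rangle$. Since $s\arcsin s\ge s^2$,
$$N\operatorname{Sh}(L)\ge\mathbb E_\xi\sum_{ij}L_{ij}\operatorname{sign}\langle\xi,u_i\rangle\operatorname{sign}\langle\xi,v_j\rangle\ge\frac2\pi\sum_iw_i\frac{\mathbb E_jf_i(j)^2}{\|u_i\|_2}\ge\frac{2}{\pi\sqrt r}\|L\|_1.\qquad\square$$

**Lemma B.3.** *For every integer $k\ge1$ there are bounded random variables $Z_p$, $p\in[0,1]$, with*
$$\mathbb EZ_p=p,\qquad\operatorname{Var}Z_p\le Cp/k^2,$$
*such that $p\mapsto\mathbb E\psi(Z_p)$ is a polynomial of degree at most $3k$ for every continuous function $\psi$.*

*Proof.* Let $\zeta\in[-\frac\pi2,\frac\pi2]$ have density proportional to $(\sin k\zeta/\sin\zeta)^6$. This is an even trigonometric polynomial of degree $3(k-1)$ in $2\zeta$. Its integral is at least $ck^5$, and it is at most $\min\{k,\pi/(2|\zeta|)\}^6$. Hence
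$$\beta:=10\,(\mathbb E\zeta^4)^{1/2}\le C/k^2,\qquad\mathbb E\zeta^2\le\beta/10.$$

Write $p=\sin^2\theta$, and set
$$y=\sin(\theta+\zeta),\qquad\Lambda=y^2-p,\qquad s=y^2+\beta.$$
Taylor's theorem and the symmetry of $\zeta$ give $|\mathbb E\Lambda|\le\mathbb E\zeta^2\le\beta/10$. Also $|\Lambda|\le|\zeta|(2|y|+|\zeta|)$, so
$$\mathbb E\frac{\Lambda^2}{s}\le8\,\mathbb E\zeta^2+\frac{2\,\mathbb E\zeta^4}{\beta}\le0.82\,\beta.$$
Because $s=p+\beta+\Lambda$, we have the identity
$$\frac{p+\beta}{s}=1-\frac{\Lambda}{p+\beta}+\frac{\Lambda^2}{(p+\beta)s}.$$
Taking expectations gives $\mathbb E[p/s]\le p(p+2\beta)/(p+\beta)^2\le1$.

We can therefore define the law of $Z_p$ by weighting the law of $s$ by $p/s$ and placing the remaining mass at zero:
$$\mathbb E\psi(Z_p)=\psi(0)+p\,\mathbb E\frac{\psi(s)-\psi(0)}{s}.$$
Then $\mathbb EZ_p=p$ and $\mathbb EZ_p^2=p\,\mathbb Es\le p^2+1.1\beta p$.

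As a function of $\theta$, the expectation on the right is the convolution of an even $\pi$-periodic function with the density of $\zeta$. It is therefore a polynomial of degree at most $3(k-1)$ in $\cos2\theta=1-2p$. $\square$

**Lemma B.4.** *There is a smooth, even, convex function $H$ whose derivative $\phi=H'$ satisfies $|\phi^{(l)}|\le1$ for all $l\ge0$, and for which*
$$c\min\{s^2,|s|\}\le H(s)\le\min\{s^2,|s|\},\qquad|s|\le H(s)+C\sqrt{H(s)}.$$

*Proof.* Define $H$ by $H(0)=H'(0)=0$ and
$$H''(s)=\frac2\pi\cdot\frac{1-\cos s}{s^2}=\frac2\pi\int_0^1(1-\omega)\cos(\omega s)\,d\omega .$$
The first expression shows that $\phi$ is odd and increasing with limit $1$, and that $H''\ge c$ on $[-1,1]$. The second bounds $\phi^{(l)}$ for $l\ge1$. The two-sided bound on $H$ follows, and so does the last inequality for $|s|\le1$.

For $s\ge1$ we have $1-\phi(s)\le4/(\pi s)$. Thus $s-H(s)\le1+\frac4\pi\ln s\le C\sqrt{H(s)}$. $\square$

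### Proof of Proposition 4.1

We may delete zero rows and columns, setting $G=0$ there. We may also assume that the rank is exactly $r\ge1$, since the claim is stronger for smaller $r$.

Apply Lemma B.1 and define $K(a,j)=r\langle v_a,v_j\rangle$. This is the kernel of the orthogonal projection of $L_2(\nu)$ onto the functions $j\mapsto\langle u,v_j\rangle$. In particular,
$$f_i(j)=\mathbb E_a[f_i(a)K(a,j)],\qquad|K|\le r,\qquad\mathbb E_aK(a,j)^2=\mathbb E_jK(a,j)^2=r.\tag{4}$$

**Step 1: rescaling and splitting the rows.** Put $h=k^2/r$. By continuity, for each $i$ there is $\lambda_i>0$ such that $g_i=f_i/\lambda_i$ satisfies $\mathbb E_jH(g_i(j))=h$. Lemma B.4 and Jensen's inequality give
$$1/\lambda_i=\mathbb E_j|g_i(j)|\le h+C\sqrt h.\tag{5}$$

Write $g_i=g_i^{\le}+g_i^{>}$, where $g_i^>$ keeps the values of absolute value greater than $1$. By Lemma B.4, there is an absolute constant $C_0$ such that, with $\alpha=C_0h$,
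$$\mathbb E_a\,g_i^{\le}(a)^2\le\alpha,\qquad\mathbb E_a|g_i^>(a)|\le\alpha.\tag{6}$$
From (4) and (6),
$$|g_i(j)|\le\sqrt{\alpha r}+\alpha r\le Ck^2,\qquad\text{and hence}\qquad\mathbb E_a\,g_i^>(a)^2\le Ck^2h.\tag{7}$$

**Step 2: splitting the kernel.** Let $M=\lceil\log k\rceil$. For $0\le m<M$, put $\tau_m=r2^{-m}$, so that $\tau_m>r/k$. Let $K_m$ keep the entries of $K$ with $\tau_m/2<|K|\le\tau_m$. The remainder $K_\circ=K-\sum_mK_m$ satisfies $|K_\circ|\le r/k$.

Writing $(\cdot)_\pm$ for positive and negative parts, define the matrices
$$p_m^\pm(i,j)=\frac{\mathbb E_a\big(g_i^>(a)K_m(a,j)\big)_\pm}{\alpha\tau_m},\qquad b(i,j)=\mathbb E_a\big[g_i^\le(a)K(a,j)+g_i^>(a)K_\circ(a,j)\big].$$
The entries of $p_m^\pm$ lie in $[0,1]$ by (6), and (4) gives
$$g_i(j)=b(i,j)+\sum_m\alpha\tau_m\big(p_m^+(i,j)-p_m^-(i,j)\big).\tag{8}$$

We claim that
$$|b(i,j)|\le Ck,\qquad\mathbb E_j\,b(i,j)^2\le Ck^2h,\qquad\gamma_2(b)\le Ck^2,\qquad\gamma_2(p_m^\pm)\le Ck.\tag{9}$$

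- For the first bound, $|b|\le\sqrt{\alpha r}+\alpha r/k$.
- For the second, the first term of $b(i,\cdot)$ is an orthogonal projection of $g_i^\le$, so its $L_2(\nu)$ norm is at most $\sqrt\alpha$. By Minkowski's inequality, the second term has norm at most $\alpha\sqrt r=C_0k\sqrt h$.
- For the third, both terms of $b$ are inner products in $L_2(\nu)$. By (4), (6) and (7), $\gamma_2(b)\le(\sqrt\alpha+Ck\sqrt h)\sqrt r$.
- For the fourth, use $(xy)_+=x_+y_++x_-y_-$ and $(xy)_-=x_+y_-+x_-y_+$. These write the numerator of $p_m^\pm$ as an inner product of vectors of norms at most $Ck\sqrt h$ and $\sqrt r$, whose product is $Ck^2$. The denominator is at least $C_0k$.

**Step 3: estimating the heavy part.** Apply Lemma B.3 with parameter $k'=C_2k$, where $C_2$ is a large integer constant. For a vector $\mathbf p=(p_m^\pm)\in[0,1]^{2M}$, take independent copies of the estimator and set
$$Y_{\mathbf p}=\sum_m\alpha\tau_m\big(Z_{p_m^+}-Z_{p_m^-}\big).$$
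Let $Y_{ij}=Y_{\mathbf p(i,j)}$ and $X_{ij}=Y_{ij}-\mathbb EY_{ij}$. By (8),
$$b(i,j)+Y_{ij}=g_i(j)+X_{ij}.$$

Since $\tau_m|K_m|\le2K_m^2$,
$$\mathbb EX_{ij}^2\le\frac{C}{k'^2}\sum_m\alpha^2\tau_m^2\big(p_m^+(i,j)+p_m^-(i,j)\big)\le\frac{2C\alpha}{k'^2}\,\mathbb E_a\big[|g_i^>(a)|\,K(a,j)^2\big].$$
Averaging over $j$ gives $\mathbb E_j\mathbb EX_{ij}^2\le2C\alpha^2r/k'^2$. This is at most $h/16$ when $C_2$ is large enough. Lemma B.4 now yields
$$\mathbb E_j\mathbb EH(X_{ij})\le\tfrac14\min\{h,\sqrt h\}.$$

Define $G^\circ_{ij}=\mathbb E\,\phi\big(b(i,j)+Y_{ij}\big)\in[-1,1]$. Convexity gives $g\,\phi(g+X)\ge H(g+X)-H(X)$ for all real $g,X$. Since $\mathbb EX_{ij}=0$, Jensen's inequality gives $\mathbb EH(g_i(j)+X_{ij})\ge H(g_i(j))$. Therefore
$$\mathbb E_j\big[g_i(j)G^\circ_{ij}\big]\ge h-\tfrac14\min\{h,\sqrt h\}.\tag{10}$$

**Step 4: passing to a polynomial.** Let $Q_l(\mathbf p)=\mathbb E\,\phi^{(l)}(Y_{\mathbf p})$. By Lemma B.3, this is a polynomial of degree at most $3k'$ in each variable separately. By Lagrange interpolation, it is a polynomial jointly. It is bounded by $1$ on $[0,1]^{2M}$, and its coefficients do not depend on $(i,j)$.

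For $q=C_3k$, with $C_3$ a large integer constant, define
$$G'_{ij}=\sum_{l<q}Q_l\big(\mathbf p(i,j)\big)\frac{b(i,j)^l}{l!}.$$
Taylor's theorem, the bound $|b|\le Ck$, and $q!\ge(q/e)^q$ give
$$|G'_{ij}-G^\circ_{ij}|\le\frac{|b(i,j)|^q}{q!}\le2^{-q}\,b(i,j)^2\le\frac1k.$$
Note that $h\le k\min\{h,\sqrt h\}$, because $\sqrt h\le k$. Using (7) and (9), and increasing $C_3$ if necessary, we obtain
$$\mathbb E_j\big[|g_i(j)|\,|G'_{ij}-G^\circ_{ij}|\big]\le Ck^42^{-q}h\le\tfrac14\min\{h,\sqrt h\}.\tag{11}$$

Set $G=G'/(1+1/k)$. Its entries lie in $[-1,1]$. By Facts B.1 and B.2 and by (9),
$$\gamma_2(G)\le q\,(Ck^2)^q\,(14\,Ck)^{6Mk'}\le2^{C_1k\log^2k}.$$

**Step 5: the correlation.** Let $\eta=\min\{1,h^{-1/2}\}$, so that $1/k\le\eta\le1$. By (10) and (11),
$$\mathbb E_j\big[g_i(j)G'_{ij}\big]\ge h(1-\eta/2)\ge\frac{h}{1+\eta}.$$
Together with (5), this gives
$$\mathbb E_j\big[f_i(j)G_{ij}\big]\ge\frac{\lambda_ih}{(1+\eta)^2}\ge\frac{1}{(1+Ch^{-1/2})(1+\eta)^2}\ge\frac1{1+C_1h^{-1/2}}$$
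for $C_1$ large enough. Finally, $h^{-1/2}=\sqrt r/k$. Multiplying by $w_i$ and summing over $i$ proves the proposition. $\square$

The last lemma turns our examples into orthogonal layers.

**Lemma B.5.** *Let $J$ be symmetric with $\|J\|_{\rm op}\le\sigma$, where $\sigma>0$, and let $L$ have the same size. There are arbitrarily large orthogonal matrices $O$, and matrices $L'$ with $\operatorname{rank}L'=\operatorname{rank}L$, such that*
$$\operatorname{Per}(O)\ge\operatorname{Per}(J)/\sigma-3,\qquad\operatorname{Per}(O+L')\le\operatorname{Per}(J+L)/\sigma+3.$$

*Proof.* Let $J$ be $n\times n$. Put $E=J/\sigma$, $F=(I-E^2)^{1/2}$, and $V=I_n\otimes\mathbf 1_q/\sqrt q$, so that $V^\top V=I$. Define
$$O=\begin{pmatrix}VEV^\top+I-VV^\top&VF\\FV^\top&-E\end{pmatrix},\qquad L'=\begin{pmatrix}VLV^\top/\sigma&0\\0&0\end{pmatrix}.$$
The matrix $O$ is symmetric. It satisfies $O^2=I$ because $EF=FE$ and $E^2+F^2=I$.

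For every $n\times n$ matrix $U$, we have $\|VUV^\top\|_1=q\|U\|_1$. Moreover, $\|I-VV^\top\|_1\le2nq$ and $\|VF\|_1=\sqrt q\,\|F\|_1$. Divide by the number of rows, $n(q+1)$, and take $q$ large. $\square$

### Proof of Theorem 4.1

(a) For $L\in\mathcal A$, the matrix $\hat L-L$ has rank at most $2r$, and
$$\operatorname{Sh}(\hat L-L)\le\operatorname{Sh}(J+\hat L)+\operatorname{Sh}(J+L)\le2\operatorname{Per}(J+L).$$
Lemma B.2 gives $\operatorname{Per}(\hat L-L)\le\pi\sqrt{2r}\,\operatorname{Per}(J+L)$. The triangle inequality finishes the proof.

(b) Take Layer 1, for which $\operatorname{Per}(J)\le1$. Its eigenvalues are $4^{-|I|}$ for odd $|I|$ and zero otherwise, so $\operatorname{Sh}(J-P/4)\le1/64$ by (1). Minimizers exist because $\operatorname{Sh}$ is a norm and the rank constraint is closed.

Any minimizer satisfies $\operatorname{Sh}(J+\hat L)\le1/64$, and hence $\operatorname{Sh}(\hat L+P/4)\le1/32$. By (2) and Lemma B.2,
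$$\operatorname{Per}(J+\hat L)\ge\tfrac14\operatorname{Per}(P)-\operatorname{Per}(\hat L+P/4)-1\ge\Big(\frac1{4\sqrt2}-\frac{\pi\sqrt2}{64}\Big)\sqrt r-1\ge\frac{\sqrt r}{10}-1.\qquad\square$$

### Proof of Theorem 4.2

**Upper bound.** Let $S=J+L$. We use
$$\operatorname{Per}(J)\le\operatorname{Per}(S)+\operatorname{Per}(L),\qquad\operatorname{Sh}(J)\le\frac{\operatorname{Per}(J)}{t\sqrt r}.\tag{12}$$
Lemma B.2 gives
$$\operatorname{Per}(L)\le\frac\pi2\sqrt r\,\operatorname{Per}(S)+\frac{\pi}{2t}\operatorname{Per}(J).$$
For $t\ge4$, it follows that $\operatorname{Per}(J)\le(2+\pi\sqrt r)\operatorname{Per}(S)$. This proves the claim when $t$ is below any fixed constant $t_0$.

Now let $t\ge t_0$, with $t_0$ large. Let $k\ge2$ be the largest integer with $C_1k\log^2k\le\frac14\log t$, so that $k\ge c\log t/(\log\log t)^2$. Put $\kappa=1+C_1\sqrt r/k$, which is at most $(1+C_1)\sqrt r$.

Take $G$ from Proposition 4.1, so that $\gamma_2(G)\le t^{1/4}$. Fact B.1 and (12) give
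$$\operatorname{Per}(L)\le\frac\kappa N\langle G,S-J\rangle\le\kappa\operatorname{Per}(S)+2\kappa t^{1/4}\operatorname{Sh}(J)\le\kappa\operatorname{Per}(S)+t^{-1/2}\operatorname{Per}(J).$$
Substituting into (12),
$$\frac{\operatorname{Per}(J)}{\operatorname{Per}(S)}\le\frac{1+\kappa}{1-t^{-1/2}}\le2+4t^{-1/2}+\frac{2C_1\sqrt r}{k}\le2+C\frac{\sqrt r\,(\log\log t)^2}{\log t}.$$

**The lower bound $2$.** In Layer 2, $\|J\|_{\rm op}=\rho$ and $\operatorname{Per}(J+R_0)=1$. The quantity $\operatorname{Per}(J)$ is twice the total variation distance between $m$ independent signs of mean $\rho$ and $m$ independent uniform signs. By the law of large numbers, it tends to $2$ as $m\to\infty$.

Choose $m$ so that $\operatorname{Per}(J)\ge2-\rho$, and apply Lemma B.5 with $\sigma=\rho$. Then
$$\operatorname{Per}(O)\ge2/\rho-4,\qquad\operatorname{Per}(O+L')\le1/\rho+3.$$
As $\rho\to0$, the first bound eventually exceeds $\chi$, and the ratio of the two bounds tends to $2$. Hence $\Gamma_\perp\ge2$.

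**The lower bound $\sqrt r/(30\log t)$.** Take Layer 3 with $D=\lceil2\log t\rceil+4$, and put $\sigma=D2^{-D}$. Then
$$8\le D\le5\log t,\qquad\sigma\le2^{-D/2}\le\frac1{4t}.$$
If $\sqrt{r/2}<4D$, then $\sqrt r/(30\log t)<1$, and the previous bound suffices.

Otherwise, (3) gives $\operatorname{Per}(J)\ge\sqrt{r/8}\ge2D$. Since $2D/\sigma=2^{D+1}\ge512$, Lemma B.5 with $L=P$ yields
$$\operatorname{Per}(O)\ge0.99\,\frac{\sqrt{r/8}}{\sigma}\ge0.99\sqrt2\,t\sqrt r\ge\chi,\qquad\operatorname{Per}(O+L')\le1.01\,\frac{2D}{\sigma}.$$
The ratio is at least $0.98\sqrt{r/8}/(10\log t)\ge\sqrt r/(30\log t)$, which completes the proof. $\square$
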